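# A short proof of the explicit metric bound for self-organizing structure processing networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Self-organizing maps can process a tree by feeding their response to its subtrees back as context. Hammer, Micheli, and Sperduti gave a common framework for such maps. They proved that the lattice distance between winners in the SOM for structured data (SOMSD) approximates an explicit recursive distance on trees. We derive this theorem from one estimate in the space of weights and one telescoping sum. No additional assumptions are needed and the bound improves: when the two weightings involved are proportional, the quantization term drops by a factor of three, to a constant which is best possible. We also obtain the theorem that the framework covers the standard models from one construction instead of four. Finally, we give a compact form of the original counting argument for the necessity of global processing.

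## 1 Introduction

The self-organizing map (SOM) [10] represents vectors by prototypes arranged on a lattice. Sequences and trees have no fixed dimension, so several models read them one label at a time and keep a summary of what has been read. The temporal Kohonen map (TKM) [2] uses the previous activation of each neuron as this summary. The recursive SOM (RecSOM) [11] uses the activations of the entire map, and SOMSD [4] uses the location of the winner.

Hammer, Micheli, and Sperduti [5, 6] treat these models as instances of one dynamic, GSOMSD. Their report [6] does not single out a main theorem. We take it to be the concluding result, Theorem 8.1, which identifies, up to an explicit error, the distance that SOMSD induces on trees. Two other results could also claim the title: Theorem 3.1, by which GSOMSD contains the above models, and Theorem 7.4, by which local processing cannot recognize all trees. We therefore prove these as well. The framework was developed further in [7, 8], and [8] also studies induced similarity measures. We have not had access to the full text of these two articles. Our comparisons refer to the proofs in [6], which are the simplest earlier ones known to us.

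The original proof of Theorem 8.1 splits the quantization error of a winner into a label part and two context parts. This gives six estimates for a pair of trees, which are recombined coordinate by coordinate within an induction on the height. We keep the plan of accumulating the errors of single steps, but we remove the splitting. Both assumptions of the theorem concern the same product space, and the triangle inequality can be applied in that space directly. The total error is then exactly a weighted sum of the single-step errors.

The tools are standard. The view of SOMSD as an ordinary SOM acting on triples underlies its definition in [4]. That moving points by at most $\eta$ changes the distortion of a map by at most $2\eta$ is a basic fact of metric geometry [1]. Controlling the error in a recursion by its residuals is familiar from dynamic programming [12], and it has been applied to bisimulation metrics [3] in [13]. No result from these works is needed below.

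We first recall the models and embed them in the general framework. Section 4 contains the proof of the main theorem and uses only the definitions which precede it. Section 5 treats globality, where we claim no new idea.

## 2 Structure processing self-organizing maps

We consider finite binary trees with labels in a set $\mathcal W$. We write $\xi$ for the empty tree and $a(t_1,t_2)$ for the tree with root label $a$ and subtrees $t_1,t_2$. The height counts the nodes on a longest branch, so $\xi$ has height $0$. A *position* is a word $v$ over $\{1,2\}$, read as a path from the root. Its length is $|v|$, and $t_v$ is the subtree of $t$ which it reaches.

Let $\mathcal W=\mathbb R^n$ for the moment. Each neuron $n_i$, $1\le i\le N$, stores a weight $w_i\in\mathcal W$ and two contexts $c_{i1},c_{i2}$ from a set $C$. A nonempty tree produces a vector $y(t)\in\mathbb R^N$ of activations, and we put $y(\xi)=\bot$. With constants $\alpha,\beta>0$,

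$$
y_i(a(t_1,t_2))=\alpha\|a-w_i\|^2+\beta\sum_{j}g(y(t_j),c_{ij}). \tag{1}
$$

For other fan-outs, in particular for sequences, only the range of $j$ changes. The models are defined by their context terms $g$:

- **SOM** has no context, so $g=0$.
- **TKM** adds the neuron's own previous activation: $c_{ij}=i$, $g(y,i)=y_i$, and $g(\bot,i)=0$.
- **RecSOM** uses $g(y,c)=\|e^{-y}-c\|^2$. The exponential acts componentwise, and $e^{-\bot}$ stands for a fixed initial context.
- **SOMSD** uses $g(y,c)=\|\iota(y)-c\|^2$. Here $\iota(y)$ is the lattice index of the first neuron with smallest activation, and $\iota(\bot)$ is a fixed point outside the lattice.

## 3 The general framework

A GSOMSD in the sense of [6] consists of the following data:

1. a label set $\mathcal W$ with a function $d_{\mathcal W}:\mathcal W^2\to\mathbb R$;
2. a set $\mathcal R$ of representations with a function $d_{\mathcal R}:\mathcal R^2\to\mathbb R$ and a distinguished element $r_\xi$;
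3. neurons $n_1,\dots,n_N$ with weights $\mathcal L(n)=(\mathcal L_0(n),\mathcal L_1(n),\mathcal L_2(n))\in\mathcal W\times\mathcal R\times\mathcal R$;
4. a map $\mathit{rep}:\mathbb R^N\to\mathcal R$.

The activation of a neuron is

$$
\tilde d(a(t_1,t_2),n)=\alpha\,d_{\mathcal W}(a,\mathcal L_0(n))+\beta\sum_j d_{\mathcal R}(R(t_j),\mathcal L_j(n)), \tag{2}
$$

where $R(\xi)=r_\xi$ and otherwise $R(t)=\mathit{rep}(\tilde d(t,n_1),\dots,\tilde d(t,n_N))$.

In [6], the context term of each model is factored separately into a representation and a similarity measure. The following theorem does not require this.

**Theorem 3.1** ([6, Theorem 3.1]) *Every dynamic of the form (1) is that of a GSOMSD. In particular, this holds for SOM, TKM, RecSOM, and SOMSD.*

**Proof.** Let $\mathcal R$ be the disjoint union of $Y=\mathbb R^N\cup\{\bot\}$ and $C$. Let $\mathit{rep}$ be the inclusion and $r_\xi=\bot$. Put $d_{\mathcal R}=g$ on $Y\times C$ and $d_{\mathcal R}=0$ elsewhere. With $d_{\mathcal W}(a,w)=\|a-w\|^2$ and $\mathcal L(n_i)=(w_i,c_{i1},c_{i2})$, recursion (2) is recursion (1). □

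Note that the neurons keep their weights, that the other ingredients do not depend on these weights, and that the construction works for every fan-out. The specific choices of [6] remain useful when a compact representation is wanted, as in the next section.

## 4 Topology preservation

A map preserves topology if lattice distances between neurons reflect distances between their weights. For SOMSD the weights themselves contain lattice indices, so this property propagates through the levels of a tree.

### Explicit metric for SOMSD

We use the setting of [6, Section 8]. In (2), both $d_{\mathcal W}$ and $d_{\mathcal R}$ are metrics, each neuron has an index $\iota(n)\in\mathcal R$, and $\mathit{rep}$ returns the index of the winner, a neuron with smallest activation. Write $n(t)$ for the winner of $t\ne\xi$, and put $\iota(t)=\iota(n(t))$ and $\iota(\xi)=r_\xi$. The map induces the distance

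$$
\tilde d_{\mathcal R}(t,t')=d_{\mathcal R}(\iota(t),\iota(t')).
$$

Given $\alpha',\beta'>0$, the explicit distance $\tilde d_T$ equals $\tilde d_{\mathcal R}$ if at least one argument is empty. Otherwise,

$$
\tilde d_T(a(t_1,t_2),a'(t_1',t_2'))=\alpha' d_{\mathcal W}(a,a')+\beta'\tilde d_T(t_1,t_1')+\beta'\tilde d_T(t_2,t_2').
$$

The two weightings define two metrics on $\mathcal W\times\mathcal R\times\mathcal R$, in which each summand acts on its own coordinate:

$$
\rho=\alpha d_{\mathcal W}+\beta d_{\mathcal R}+\beta d_{\mathcal R},\qquad
\rho'=\alpha' d_{\mathcal W}+\beta' d_{\mathcal R}+\beta' d_{\mathcal R}.
$$

Clearly $\rho'\le\lambda\rho$ for $\lambda=\max(\alpha'/\alpha,\beta'/\beta)$. A tree $s=a(s_1,s_2)$ is presented to the map as the triple $x(s)=(a,\iota(s_1),\iota(s_2))$, and (2) says that $\tilde d(s,n)=\rho(x(s),\mathcal L(n))$.

The assumptions of [6] are the following, with positive constants $Q_0,\epsilon_0,\epsilon_1$:

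- *Topology preservation.* All neurons $n,n'$ satisfy
$$|d_{\mathcal R}(\iota(n),\iota(n'))-\rho'(\mathcal L(n),\mathcal L(n'))|\le Q_0.$$
- *Granularity.* For each nonempty subtree $s$ of the trees under consideration, some weight $\mathcal L(n)$ is within $\epsilon_0$ of $x(s)$ in the first coordinate and within $\epsilon_1$ in each of the other two.

Put $\epsilon=\alpha\epsilon_0+2\beta\epsilon_1$. The constants of [6] are $Q_1=\epsilon/\alpha$ and $Q_2=\epsilon/\beta$, and the outer inequality below is [6, Theorem 8.1].

**Theorem 4.1** *Let the above assumptions hold for trees $t,t'$. Let $H$ be the smaller of their heights and $P$ the set of positions at which both have a node. Then*

$$
|\tilde d_{\mathcal R}(t,t')-\tilde d_T(t,t')|
\;\le\;(Q_0+2\lambda\epsilon)\sum_{v\in P}(\beta')^{|v|}
\;\le\;(Q_0+2\alpha'Q_1+4\beta'Q_2)\,\frac{1-(2\beta')^{H+1}}{1-2\beta'},
$$

*where the fraction is read as $H+1$ if $2\beta'=1$.*

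**Proof.** Write $e_v=\tilde d_{\mathcal R}(t_v,t'_v)-\tilde d_T(t_v,t'_v)$. For $v\in P$, the definitions of $\tilde d_T$ and $\rho'$ give

$$
e_v-\beta'e_{v1}-\beta'e_{v2}=\tilde d_{\mathcal R}(t_v,t'_v)-\rho'(x(t_v),x(t'_v)). \tag{3}
$$

The winner minimizes $\rho$. By granularity, each of the two triples in (3) is therefore within $\rho$-distance $\epsilon$ of its winner's weight, and so within $\rho'$-distance $\lambda\epsilon$. Replacing both triples by these weights changes the right side by at most $2\lambda\epsilon$. By topology preservation, the result has absolute value at most $Q_0$. Hence (3) has absolute value at most $Q_0+2\lambda\epsilon$.

Multiply (3) by $(\beta')^{|v|}$ and sum over $P$. Since $e_v=0$ whenever $t_v$ or $t'_v$ is empty, the left sides telescope to $\tilde d_{\mathcal R}(t,t')-\tilde d_T(t,t')$. This proves the first inequality.

The second holds because $\lambda\epsilon=\max(\alpha'Q_1,\beta'Q_2)$ and because $P$ has at most $2^j$ words of length $j$, with none for $j\ge H$. □

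Note that the splitting in [6] also costs accuracy, since it charges the whole error $\epsilon$ to each of three coordinates. If $(\alpha',\beta')$ is proportional to $(\alpha,\beta)$, the original term $2\alpha'Q_1+4\beta'Q_2$ equals $6\lambda\epsilon$, whereas ours is $2\lambda\epsilon$.

The factor $2$ cannot be lowered. Take $\mathcal W=\mathcal R=\mathbb R$, $(\alpha',\beta')=(\alpha,\beta)$, $r_\xi=-1$, and a single neuron with index $1$ and weight $(0,0,0)$. Let $t,t'$ be nonempty trees of equal shape whose labels are all $\epsilon_0$ and all $-\epsilon_0$, respectively. The assumptions hold with $\epsilon_1=1$ and any fixed $Q_0>0$. The error is $2\alpha\epsilon_0\sum_{v\in P}\beta^{|v|}$, and its ratio to our bound tends to $1$ as $\epsilon_0\to\infty$.

### Weaker assumptions

The proof uses topology preservation only for the pairs $n(t_v),n(t'_v)$ with $v\in P$. Defects elsewhere in the lattice have no effect. This makes precise the local validity which is discussed informally in [6].

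The rule for choosing winners enters only through the bound $\lambda\epsilon$. Suppose that winners are chosen with the *squares* of $d_{\mathcal W}$ and $d_{\mathcal R}$, as in Section 2. Then the winning activation is at most $\alpha\epsilon_0^2+2\beta\epsilon_1^2$. By the Cauchy–Schwarz inequality, the first bound of Theorem 4.1 remains true with $\lambda\epsilon$ replaced by

$$
\sqrt{\big((\alpha')^2/\alpha+2(\beta')^2/\beta\big)\big(\alpha\epsilon_0^2+2\beta\epsilon_1^2\big)}.
$$

## 5 Globality of processing

We return to an arbitrary GSOMSD. Its neurons $n_p$ are now indexed by the points $p$ of a rectangular grid in $\mathbb Z^d$. Let $\mathcal T_T$ be the set of nonempty trees of height at most $T$ with labels in $\{-1,1\}$.

**Definition 5.1** *The network is* local with degree $k$ *if, for every neuron $n_p$, the right side of (2), as a function of the two activation vectors passed to rep, depends only on the coordinates $q$ with $\|p-q\|_1\le k$. It* recognizes *a set of trees if each tree in the set has a neuron of strictly largest activation and these neurons are distinct.*

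The count below is that of [6]. We arrange it so that the boundary of the grid and the empty tree are handled by the same padding symbol.

**Theorem 5.2** ([6, Theorem 7.4]) *Fix $d,k,D$. For all sufficiently large $T$, no network on a $d$-dimensional grid which is local with degree $k$ and has activations in $\{1,\dots,D\}$ recognizes $\mathcal T_T$.*

**Proof.** Put $y_p(t)=\tilde d(t,n_p)$, and put $y_p(t)=0$ if $t=\xi$ or $p\in\mathbb Z^d$ lies outside the grid. Let $B_h=\{-kh,\dots,kh\}^d$. Define the *record* of $p$ as the set of all tuples

$$
\big(a,\ (y_{p+u}(t_1))_{u\in B_1},\ (y_{p+u}(t_2))_{u\in B_1},\ y_p(a(t_1,t_2))\big).
$$

Records are subsets of a fixed set of size $M=2(D+1)^{2|B_1|+1}$. Within a record, the first three entries determine the fourth. This is trivial outside the grid. Inside it, the coordinate $u=0$ shows whether $t_j$ is empty. If it is, the $j$th context term of (2) is a constant of the neuron, and otherwise locality determines that term.

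Suppose that $p+u$ and $q+u$ have equal records for all $u\in B_h$. Then $y_p$ and $y_q$ agree on trees of height at most $h$. Indeed, this is clear for $h=0$. For $h>0$, induction applied to the pairs $p+u,q+u$ with $u\in B_1$ shows that the first three entries agree, hence so does the fourth.

Two neurons with the same pattern of records on $B_T$ thus tie on all of $\mathcal T_T$, so neither is a strict winner there. Hence there are at most $2^{M(2kT+1)^d}$ strict winners. For large $T$ this is less than $2^{2^T-1}$, the number of labelings of the complete tree of height $T$. □

## 6 Discussion

The deviation of the SOMSD distance from the explicit tree distance is a weighted sum of the residuals (3). Each residual is bounded by the distortion of the lattice plus two quantization errors. Measuring these in the space of weights makes the coordinatewise estimates unnecessary and gives a smaller bound, which also takes the shapes of the trees into account.

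Two questions remain:

- The residuals (3) carry signs. Does training produce enough cancellation among them to give a smaller error for typical trees?
- Theorem 5.2 still rests on counting. Can one describe, for each large $T$, an explicit tree in $\mathcal T_T$ to which no such local network assigns a winner of its own?

## References

[1] D. Burago, Yu. Burago, and S. Ivanov. *A Course in Metric Geometry*. American Mathematical Society, 2001.

[2] G. Chappell and J. Taylor. The temporal Kohonen map. *Neural Networks*, 6:441–445, 1993.

[3] N. Ferns, P. Panangaden, and D. Precup. Metrics for finite Markov decision processes. In *Uncertainty in Artificial Intelligence*, 2004.

[4] M. Hagenbuchner, A. Sperduti, and A. C. Tsoi. A self-organizing map for adaptive processing of structured data. *IEEE Transactions on Neural Networks*, 14(3):491–505, 2003.

[5] B. Hammer, A. Micheli, and A. Sperduti. A general framework for unsupervised processing of structured data. In *European Symposium on Artificial Neural Networks*, pages 389–394, 2002.

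[6] B. Hammer, A. Micheli, and A. Sperduti. *A general framework for self-organizing structure processing neural networks*. Technical Report TR-03-04, Dipartimento di Informatica, Università di Pisa, 2003.

[7] B. Hammer, A. Micheli, A. Sperduti, and M. Strickert. A general framework for unsupervised processing of structured data. *Neurocomputing*, 57:3–35, 2004.

[8] B. Hammer, A. Micheli, A. Sperduti, and M. Strickert. Recursive self-organizing network models. *Neural Networks*, 17(8–9):1061–1085, 2004.

[10] T. Kohonen. *Self-Organizing Maps*. Springer, 1997.

[11] T. Voegtlin. Recursive self-organizing maps. *Neural Networks*, 15:979–991, 2002.

[12] R. J. Williams and L. C. Baird. *Tight performance bounds on greedy policies based on imperfect value functions*. Technical Report NU-CCS-93-14, Northeastern University, 1993.

[13] H. Zang, X. Li, L. Zhang, Y. Liu, B. Sun, R. Islam, R. Tachet des Combes, and R. Laroche. Understanding and addressing the pitfalls of bisimulation-based representations in offline reinforcement learning. In *Advances in Neural Information Processing Systems*, 2023. arXiv:2310.17139.
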